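# Which Sentropy Obeys Shannon's Inequalities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarity-sensitive entropy ("sentropy") extends Shannon entropy to datasets whose elements resemble one another. Two versions are in wide use, the Leinster–Cobbold–Reeve framework (LCR) and the Vendi score (VS), and it is known that VS ≥ LCR. Here we compare VS with every possible sentropy. We ask only that conditional mutual information never be negative, a property called strong subadditivity. We prove that VS is the smallest strongly subadditive sentropy on positive semi-definite (PSD) similarity matrices. Any such sentropy that agrees with VS on one nontrivial dataset agrees with it on all of them. None can share LCR's property of decreasing whenever similarities increase. We also show that the PSD requirement is forced: a distance with an adjustable scale supports a strongly subadditive sentropy if and only if it has negative type. Our axioms mention neither eigenvalues nor dimension. We conclude that the quantum form of VS follows from classical rules for information.

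## I. Introduction

Much of the usefulness of Shannon entropy comes from its inequalities. A pair of attributes carries no more information than the two separately, pooling datasets cannot lower their average entropy, and conditioning cannot increase uncertainty. Each is a case of strong subadditivity (SSA), $I(X;Y\mid W)\ge 0$. Shannon entropy sees only frequencies, however, so it gives the same value to any two equally large collections of distinct images.

Sentropy remedies this by also using pairwise similarities. Nguyen et al. [1] asked which sentropy one should use, LCR [2,3] or VS [4]. They proved VS ≥ LCR and found that the gap can be large: 95.9 versus 12.5 effective elements on an MNIST sample. They recommended LCR as the default, partly because it needs no PSD assumption and comes with analogs of mutual information. They reserved VS for data with a linear or quantum character.

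Comparing two formulas leaves open whether a third has the merits of both. The present work therefore treats the sentropy as an unknown function and asks what SSA implies about it. SSA determines the least possible value (Theorem 1), makes that value rigid (Theorem 2), and limits the similarities that can be used (Theorem 3).

## II. Related Work

### A. Traditional and quantum entropy

Aczél, Forte and Ng characterized Shannon entropy using additivity and subadditivity [5]. Von Neumann entropy also has several characterizations [6–8]. These start from a function of a quantum state. A sentropy is a function of frequencies and pairwise similarities, and for us its dependence on a density matrix is something to be proved.

### B. Sentropy

We work at order $q=1$, with natural logarithms.

#### 1. LCR

For frequencies $p$ and a similarity matrix $Z$,
$$H_{\rm LCR}(p,Z)=-\sum_i p_i\log (Zp)_i .$$
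This quantity is *monotone*: raising similarities cannot raise it. Gallego-Posada et al. [9] studied its joint and conditional versions. It need not be concave in $p$ [10], even for positive definite $Z$ obeying the multiplicative triangle inequality [11].

#### 2. VS

If $Z_{ij}=\langle v_i,v_j\rangle$, the logarithm of VS is
$$H_{\rm VS}(p,Z)=-\operatorname{tr}\rho\log\rho,\qquad \rho=\sum_i p_i\,v_iv_i^{\mathsf T}.$$
This functional also appears in [12,13]. Entrywise products of similarity matrices correspond to tensor products of vectors, so $H_{\rm VS}$ satisfies SSA by the Lieb–Ruskai theorem [14]. Jozsa and Schlienz [15] showed that it is not monotone, and [16] counts this against VS as a diversity measure.

### C. Methods we build on

Theorem 1 combines a coding theorem with a continuity estimate, a strategy known from entanglement theory [17]. There continuity in large systems is an axiom. Here we derive it from SSA, as an abstract counterpart of the Alicki–Fannes inequality [18]. The doubling argument for Theorem 3 is in the spirit of information causality [19].

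## III. Theorem: VS is the least strongly subadditive sentropy

A *dataset* is a finite probability space $(\Omega,p)$ with a *similarity matrix* $Z$, meaning a symmetric matrix with entries in $[0,1]$ and unit diagonal. The *pullback* of $Z$ along $s:\Omega'\to\Omega$ is $Z^s_{ij}=Z_{s(i)s(j)}$. A *label* is a pullback of an identity matrix, and we identify it with the map $s$.

A *domain* is a class of similarity matrices that contains the labels and all $2\times2$ similarity matrices, and is closed under pullbacks and entrywise products $\circ$. The PSD similarity matrices, which are the setting of the theorem in [1], form a domain $\mathcal P$.

A **sentropy** on a domain is a function $H(p,Z)\in[0,\infty)$ with three properties.

- **(A1)** $H(p',Z^s)=H(p,Z)$ whenever $s$ carries $p'$ to $p$. Thus renaming elements, merging identical ones and dropping absent ones have no effect.
- **(A2)** $H(p,\mathrm{Id})$ is the Shannon entropy $H_{\rm Sh}(p)$.
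- **(A3)** The entropy $h(z)$ of two equally frequent elements with similarity $z$ is continuous on $[0,1]$.

Note that $h(0)=\log2$ and $h(1)=0$. Both $H_{\rm LCR}$ and $H_{\rm VS}$ are sentropies.

We call similarity matrices on the same $(\Omega,p)$ *attributes*. Following [9,12], we set $H(X,Y)=H(p,X\circ Y)$, which for labels is the usual joint entropy. Conditional entropy and mutual information are the usual differences. The sentropy is **SSA** if, for all attributes,
$$I(X;Y\mid W)=H(X,W)+H(Y,W)-H(X,Y,W)-H(W)\ge0 .$$

**Theorem 1.** *Let $H$ be an SSA sentropy on $\mathcal P$. For every attribute $X$ and label $U$,*
$$I(U;X)\ \ge\ I_{\rm VS}(U;X).$$
*In particular, taking $U=\mathrm{Id}$, we have $H(p,Z)\ge H_{\rm VS}(p,Z)$ on every dataset.*

The proof needs four lemmas.

**Lemma 1.** *Let $H$ be an SSA sentropy on any domain, and let $U$ be a label.*

*(a) $H(Y\mid X)\ge0$. In particular $H(p,Z)\le H_{\rm Sh}(p)$.*

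*(b) If $X$ and $Y$ are pulled back along maps that are conditionally independent given $U$, then $I(X;Y\mid U)=0$.*

*(c) $H(X\mid U)=\sum_u \mathbb P(U=u)\,H(p_u,X)$, where $p_u$ is the conditional law given $U=u$. Consequently $H$ is concave in $p$.*

*Proof.* (a) By SSA the sequence $H(p,X\circ Y^{\circ j})$, $j\ge0$, is concave. It is non-negative, so it is non-decreasing. For the second claim take $Y=\mathrm{Id}$.

(b) Let $\bar X,\bar Y$ be the labels of the two maps. Since $X\circ\bar X=\bar X$,
$$I(\bar X;Y\mid U)=I(X;Y\mid U)+I(\bar X;Y\mid X,U)\ge I(X;Y\mid U).$$
Treating $Y$ in the same way gives $I(X;Y\mid U)\le I(\bar X;\bar Y\mid U)$. The right side is an ordinary Shannon quantity and equals zero.

(c) Take $U$ and elements $\omega_u\sim p_u$ to be mutually independent. Then $\omega_U\sim p$, so by (A1) we may compute on this product space.

For an event $E$ independent of $\omega_u$, let $X_{u,E}$ be the pullback of $X$ along the map that equals $\omega_u$ on $E$ and a fixed element off $E$. By (A1), $H(X_{u,E}\mid 1_E)$ is a function $\psi_u$ of $\mathbb P(E)$ alone. By (b), its value is unchanged if $1_E$ is replaced by a finer label independent of $\omega_u$.

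Let such a label $V$ have classes $E$, $E'$ and the remainder. Then
$$V\circ X_{u,E\cup E'}=V\circ X_{u,E}\circ X_{u,E'}.$$
On each class, at least one of the two maps on the right is constant. So (b) gives $\psi_u(s+t)=\psi_u(s)+\psi_u(t)$ for $s+t\le1$. Since $\psi_u\ge0$, it follows that $\psi_u(t)=t\psi_u(1)=tH(p_u,X)$.

On the product space, $U\circ X$ is the product of $U$ and all the $X_{u,\{U=u\}}$. These are conditionally independent given $U$, so (b) yields the formula. Concavity is then the inequality $I(U;X)\ge0$. ∎

For the rest of this section and the next, $H$ is an SSA sentropy on $\mathcal P$. Call a set of unit vectors *admissible* if all its inner products are non-negative. Datasets in $\mathcal P$ correspond to probability measures on finite admissible sets. Measures appearing together in a formula will always be supported on one such set.

For a measure $\mu$ of total mass $|\mu|$, set $S(0)=0$ and
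$$S(\mu)=|\mu|\,H(\mu/|\mu|)-|\mu|\log|\mu|,$$
$$F(\mu,\nu)=S(\mu)+S(\nu)-S(\mu+\nu),$$
$$J(\mu,\nu)=2S\big(\tfrac{\mu+\nu}2\big)-S(\mu)-S(\nu)=|\mu+\nu|\log2-F(\mu,\nu).$$
Since $S(t\mu)=tS(\mu)-|\mu|\,t\log t$, both $F$ and $J$ are homogeneous of degree one. If $X$ is a random vector and $\mu_u=\mathbb P(X\in\cdot\,,\,U=u)$, Lemma 1(c) gives
$$H(U\mid X)=\sum_uS(\mu_u)-S\Big(\sum_u\mu_u\Big).\tag{1}$$
For a binary label this is $F(\mu_0,\mu_1)$.

**Lemma 2.** *(a) $F(\mu+\mu',\nu+\nu')\ge F(\mu,\nu)+F(\mu',\nu')$. Hence $F$ is non-negative, concave and non-decreasing in each argument. Also $J$ is subadditive, and $J(\mu+\kappa,\nu+\kappa)\le J(\mu,\nu)$.*

*(b) If the supports of $\kappa$ and $\kappa'$ are orthogonal, then $F(\mu,\kappa+\kappa')\ge F(\mu,\kappa)+F(\mu,\kappa')$.*

*(c) $S$ is concave and continuous on the measures supported in a fixed finite admissible set.*

*Proof.* (a) By (1), the inequality is $H(U\mid X)\ge H(U\mid X,V)$ for two binary labels. The consequences follow from homogeneity and $F(\mu,0)=J(\kappa,\kappa)=0$.

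(b) We have $F(\kappa,\kappa')=0$, because multiplying by the label that separates the two supports leaves the Gram matrix unchanged. Therefore $F(\mu,\kappa+\kappa')=F(\mu,\kappa)+F(\mu+\kappa,\kappa')$, and (a) finishes the proof.

(c) Both terms in the definition of $S$ are concave. Next, $S(\mu+\nu)-S(\mu)=S(\nu)-F(\mu,\nu)$. Lemma 1(a) and $0\le H(U\mid X)\le H(U)$ show that both terms tend to zero with $|\nu|$, uniformly for bounded $|\mu|$. ∎

The key step is to show that two nearly indistinguishable measures are about equally distinguishable from any third.

**Lemma 3.** $\ |F(\mu,\kappa)-F(\mu',\kappa)|\le 8\sqrt{2\,|\kappa|\,J(\mu,\mu')}$.

*Proof.* Write $J_0=J(\mu,\mu')$ and $\xi=\mu'-\mu$. The function
$$f(s,t)=S(\mu+s\xi+t\kappa)$$
is concave and continuous on $[0,1]^2$. We bound its second derivatives, taken as distributions on the open square.

Concavity of $t\mapsto F(\mu+s\xi,t\kappa)$ gives $0\le-f_{tt}\le|\kappa|/t$.

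For the other direction let $\tau=1/(2N)$ and $J_j=J\big(\mu+(j-1)\tau\xi,\ \mu+(j+1)\tau\xi\big)$ for $1\le j<2N$. Summation by parts gives
$$\sum_{j=1}^{2N-1}\min(j,2N-j)\,J_j=J_0 .$$
The weights sum to $N^2$, so some $j$ has $J_j\le4\tau^2J_0$.

Let $0<m\le\min(s,1-s)$. Then, as measures,
$$\mu+s\xi+t\kappa\ \ge\ m(\mu+\mu')\ \ge\ m(\mu+j\tau\xi).$$
Adding a common measure to both arguments cannot increase $J$, so
$$2f(s,t)-f(s-m\tau,t)-f(s+m\tau,t)\le mJ_j\le\frac{4J_0}{m}(m\tau)^2 .$$
Letting $N\to\infty$ on each strip $m<s<1-m$ gives $0\le-f_{ss}\le4J_0/\min(s,1-s)$.

The Hessian of $f$ is negative semi-definite and has locally bounded diagonal. Hence $f_{st}$ is a function, and $f_{st}^2\le f_{ss}f_{tt}$ almost everywhere. Finally,
$$|F(\mu,\kappa)-F(\mu',\kappa)|=\Big|\iint f_{st}\Big|\le\int_0^1\!\sqrt{\frac{4J_0}{\min(s,1-s)}}\,ds\int_0^1\!\sqrt{\frac{|\kappa|}{t}}\,dt=8\sqrt{2|\kappa|J_0}.\qquad∎$$

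**Lemma 4.** *Let $X,X'$ be random unit vectors on one finite probability space, whose values together form an admissible set. Suppose that $h(\langle X,X'\rangle)\le\varepsilon$ at every sample point. If the label $M$ has at most $2^b$ values, then*
$$|H(M\mid X)-H(M\mid X')|\le16\,b\sqrt\varepsilon .$$

*Proof.* For an event $A$ let $\mu_A=\mathbb P(X\in\cdot\,,A)$, and define $\mu'_A$ from $X'$. Since $J(\delta_x,\delta_{x'})=2h(\langle x,x'\rangle)$, subadditivity gives $J(\mu_A,\mu'_A)\le2\varepsilon\,\mathbb P(A)$. For disjoint $A,B$, two applications of Lemma 3 give
$$|F(\mu_A,\mu_B)-F(\mu'_A,\mu'_B)|\le32\sqrt{\varepsilon\,\mathbb P(A)\mathbb P(B)}\le16\sqrt\varepsilon\ \mathbb P(A\cup B).$$

Place the values of $M$ at the leaves of a binary tree of depth $b$. By (1), $H(M\mid X)$ is the sum of $F(\mu_A,\mu_B)$ over the internal nodes, where $A,B$ are the events belonging to the two children. Each level contributes at most $16\sqrt\varepsilon$ to the difference. ∎

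We also use the Holevo–Schumacher–Westmoreland random coding theorem [20,21].

> Let $(\pi_u,\rho_u)$ be a finite ensemble of density matrices, and let $\chi$ be the von Neumann entropy of their average minus their average von Neumann entropy. Fix $0<R<\chi$ and put $b=\lfloor NR/\log2\rfloor$. Draw $2^b$ codewords $c(m)$ independently from $\pi^{\otimes N}$. There are code-dependent PSD matrices $\Lambda_m$, summing to the identity, such that
> $$\mathrm{err}=1-2^{-b}\sum_m\operatorname{tr}\big[\Lambda_m\,(\rho_{c_1(m)}\otimes\cdots\otimes\rho_{c_N(m)})\big]$$
> has expectation tending to zero as $N\to\infty$.

When the $\rho_u$ are real, we may replace each $\Lambda_m$ by its real part.

*Proof of Theorem 1.* View $X$ as a random vector. Put $\pi_u=\mathbb P(U=u)$ and $\rho_u=\mathbb E[XX^{\mathsf T}\mid U=u]$, so that $\chi=I_{\rm VS}(U;X)$. The case $\chi=0$ follows from SSA, so fix $0<R<\chi$ and draw a code.

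Let $M$ be uniform on $\{1,\dots,2^b\}$. Given $M=m$, draw $X_1,\dots,X_N$ independently, with $X_t$ distributed as $X$ given $U=c_t(m)$. Set $V=X_1\otimes\cdots\otimes X_N$.

#### Step 1: The code carries at most $N\,I(U;X)$

By subadditivity and Lemma 1(b),
$$I(M;V)\le\sum_t\big[H(X_t)-H(X_t\mid M)\big].$$
Now average over codes. By Lemma 1(c), $H(X_t)$ averages to at most $H(X)$, and $H(X_t\mid M)$ averages to $H(X\mid U)$. Therefore
$$b\log2-\mathbb E_{\rm code}\,H(M\mid V)\le N\,I(U;X).\tag{2}$$

#### Step 2: The message classes are nearly orthogonal

Fix a code and $\eta\in(0,1)$. Apply the isometry $v\mapsto\bigoplus_m\Lambda_m^{1/2}v$, which changes no similarities. Let $P_m$ project onto the $m$th summand, so that $\mathbb E\|P_MV\|^2=1-\mathrm{err}$.

By Markov's inequality, the event $G=\{\|P_MV\|^2\ge1-\eta^2/2\}$ fails with probability at most $2\,\mathrm{err}/\eta^2$. On $G$ put $Y=P_MV/\|P_MV\|$. Then $\|V-Y\|\le\eta$, and values of $Y$ belonging to different messages are orthogonal. All inner products among the values of $V$ and $Y$ are at least $-2\eta$.

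#### Step 3: Deforming without negative similarities

Take new orthonormal vectors $e_0,e_1,\dots,e_{2^b}$, orthogonal to everything so far, and let $a=\sqrt{2\eta}$. Conditionally on $G$, consider the normalizations of
$$V,\qquad V+ae_0,\qquad Y+ae_0+ae_M,\qquad Y+ae_M .$$
The values of any two consecutive terms form an admissible set:

- For the first pair, this holds because the values of $V$ are admissible.
- For the second, the shared $e_0$ adds $2\eta$ to every inner product.
- For the third, $e_M$ adds $2\eta$ when the messages agree, and the $Y$ parts are orthogonal when they differ.

Before normalization, consecutive terms differ by at most $\eta+a$ at each sample point. By (A3), Lemma 4 applies with an $\varepsilon$ that depends only on $\eta$ and tends to zero with it.

For the last term, different messages give orthogonal vectors, so the conditional entropy of $M$ is zero. Hence $H(M\mid V)\le48b\sqrt\varepsilon$ under the law conditioned on $G$. Under the original law, Lemma 1 gives
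$$H(M\mid V)\le H(1_G)+H(M\mid V,1_G)\le\log2+48b\sqrt\varepsilon+\frac{2\,\mathrm{err}}{\eta^2}\,b\log2 .$$
Insert this in (2) and divide by $N$. Let $N\to\infty$, then $\eta\to0$, then $R\to\chi$. This gives $I(U;X)\ge\chi$. ∎

It follows that the Jozsa–Schlienz phenomenon cannot be removed by changing the formula.

**Corollary 1.** *No SSA sentropy on $\mathcal P$ is monotone. In fact, for each such $H$ and each $\epsilon\in(0,1)$ there are $n\times n$ matrices $Z,Z'\in\mathcal P$, with $n$ arbitrarily large and $Z_{ij}<Z'_{ij}$ for all $i\ne j$, such that for uniform $p$*
$$H(p,Z)\le\epsilon\log n,\qquad H(p,Z')\ge(1-\epsilon)\log n .$$

*Proof.* Let $Z'=(1-\epsilon)\mathrm{Id}+\epsilon\mathbf 1\mathbf 1^{\mathsf T}$. The second inequality follows from Theorem 1 and concavity of von Neumann entropy.

A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{0,1\}^N$. Greedy selection therefore gives $n\ge e^{N/8}$ words at mutual distances $d_{ij}\ge N/4$. Put $z=(\epsilon/2)^{4/N}$ and $Z_{ij}=z^{d_{ij}}$, so that $Z_{ij}\le\epsilon/2$ for $i\ne j$.

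This $Z$ is a product of $N$ two-valued attributes. Each has entropy at most $h(z)$, by concavity and symmetry. Thus $H(p,Z)\le Nh(z)\le8h(z)\log n$, and $h(z)\to0$ as $N\to\infty$. ∎

## IV. Theorem: one dataset determines VS

Theorem 1 is not always an equality. For any probability weights $\nu_1,\nu_2,\dots$, the function
$$\sum_{m\ge1}\nu_m\,H_{\rm VS}(p,Z^{\circ m})\tag{3}$$
is an SSA sentropy on $\mathcal P$. A single normalization removes this freedom.

**Theorem 2.** *Let $H$ be an SSA sentropy on $\mathcal P$. Suppose that $H=H_{\rm VS}$ on one dataset in which two elements of positive frequency have a similarity $z_0\in(0,1)$. Then $H=H_{\rm VS}$ on every dataset.*

*Proof.* Put $\rho_\mu=\sum_v\mu(v)vv^{\mathsf T}$ and
$$\Delta(\mu)=S(\mu)+\operatorname{tr}\rho_\mu\log\rho_\mu .$$
This function is homogeneous of degree one. By Theorem 1 it is non-negative and concave. So if $\Delta(\mu)=0$, then $\Delta$ vanishes on every measure supported in $\operatorname{supp}\mu$. Call such a finite set *tight*.

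Subsets of tight sets are tight. So are their tensor products, by Lemma 1(b). Hence every pair with similarity $z_0^j$, $j\ge1$, is tight. We show that every finite admissible set is tight.

#### Step 1: An estimate for all pairs

Let $v,e$ be a tight pair with similarity $\zeta$, and let $s,\lambda>0$. In a basis starting with $e$, the matrix $svv^{\mathsf T}+\lambda ee^{\mathsf T}$ has diagonal $(\lambda+s\zeta^2,\ s-s\zeta^2)$. Convexity of $\phi(x)=x\log x$, used twice, gives
$$F(s\delta_v,\lambda\delta_e)\ge\phi(\lambda+s\zeta^2)+\phi(s-s\zeta^2)-\phi(\lambda)-\phi(s)\ge s\zeta^2\log\frac\lambda s .\tag{4}$$

Fix an integer $L_0\ge2$, and put $\theta=1-1/L_0$ and $C=L_0/z_0^2$. We claim that every pair $v,e$, with any similarity $z\in[0,1]$, satisfies
$$F(s\delta_v,\lambda\delta_e)\ge\theta\,sz^2\log\frac{\lambda}{Cs}.\tag{5}$$
Since $F\ge0$, we may assume $z>0$ and $\lambda>Cs$. Choose $\zeta=z_0^j$ with $L_0\le z^2/\zeta^2\le C$, and let $L=\lfloor z^2/\zeta^2\rfloor$. Then $L\le C$ and $L\zeta^2\ge\theta z^2$.

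Take orthonormal vectors $f_1,\dots,f_L$ and a unit vector $w$ with $\langle w,f_l\rangle=\zeta/z$ for all $l$. The vectors $e\otimes f_l$ are mutually orthogonal, and each has similarity $\zeta$ with $v\otimes w$. Using in turn $H(U\mid X)\ge H(U\mid X,Y)$, Lemma 2(b) and (4),
$$F(s\delta_v,\lambda\delta_e)\ge F\Big(s\delta_{v\otimes w},\ \frac\lambda L\sum_l\delta_{e\otimes f_l}\Big)\ge Ls\zeta^2\log\frac{\lambda}{Ls}.$$
This implies (5).

#### Step 2: Vectors with non-negative coordinates

Let $\mu=\sum_ip_i\delta_{v_i}$ be a probability measure on unit vectors in $[0,\infty)^r$. Let $\kappa$ be uniform on the standard basis. Lemma 2(b) and (5) give
$$\sum_iF(p_i\delta_{v_i},\kappa)\ge\theta\big(H_{\rm Sh}(p)-\log (Cr)\big).$$
Since $F$ is non-decreasing, the left side is at most
$$\sum_iF\Big(p_i\delta_{v_i},\ \kappa+\sum_{j<i}p_j\delta_{v_j}\Big)=H_{\rm Sh}(p)-H(\mu)+F(\mu,\kappa).$$
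Also $F(\mu,\kappa)\le2\log2$, because $J\ge0$. Thus
$$H(\mu)\le(1-\theta)H_{\rm Sh}(p)+\theta\log (Cr)+2\log2 .$$
Apply this to $\mu^{\otimes N}$ and divide by $N$. Letting $N\to\infty$ and then $L_0\to\infty$ gives $H(\mu)\le\log r$.

The same bound holds for $(1-t)\kappa+t\mu$. The density matrix of this mixture is $\mathrm{Id}/r+O(t)$, with von Neumann entropy $\log r-O(t^2)$. By concavity,
$$0\le t\,\Delta(\mu)\le\Delta\big((1-t)\kappa+t\mu\big)=O(t^2).$$
Hence $\Delta(\mu)=0$.

In particular, every finite subset of a spherical cap of Euclidean radius $r^{-1/2}$ in $\mathbb R^r$ is tight. Indeed, rotating its center to $\mathbf 1/\sqrt r$ makes all coordinates non-negative.

#### Step 3: Gluing tight sets

Call a set in $\mathbb R^r$ *spanning* if its matrices $vv^{\mathsf T}$ span all symmetric matrices. Suppose that $A$ and $B$ are tight, $A\cup B$ is admissible, and $A\cap B$ is spanning. We claim that $A\cup B$ is tight.

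Let $\mu,\beta,\kappa$ be the counting measures on $A\cap B$, $B$ and $A\setminus B$. Choose a signed measure $\xi$ on $A\cap B$ with $\rho_\xi=\rho_\beta$. For small $t>0$, the measure $\mu'=\mu+t(\beta-\xi)$ is positive on all of $B$, and $\rho_{\mu'}=\rho_\mu$.

Tightness of $B$ gives $S(\mu')=S(\mu)$ and $J(\mu,\mu')=0$. Lemma 3 then gives $S(\mu'+\kappa)=S(\mu+\kappa)$. So $\Delta(\mu'+\kappa)=\Delta(\mu+\kappa)=0$, which proves the claim.

#### Step 4: All datasets

Let $T$ be a finite admissible set with linear span $\mathbb R^r$. We may assume $r\ge2$. The set $K$ of unit vectors in the convex cone generated by $T$ is compact and admissible. Its interior $K^\circ$ in the sphere is connected and dense in $K$.

Cover $K$ by finitely many open caps $O_1,O_2,\dots$ of radius $r^{-1/2}$ centered in $K^\circ$. By connectedness, we can order them so that each cap after the first meets an earlier one inside $K^\circ$. Each such overlap contains a finite spanning set, because a quadratic form that vanishes on a nonempty open part of the sphere is zero.

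Add these spanning sets to $T$ to obtain $T'$. Each $T'\cap O_j$ is tight by Step 2. By Step 3 and induction, so is each $T'\cap(O_1\cup\dots\cup O_j)$. Hence $T$ is tight. ∎

## V. Theorem: the PSD requirement is forced

Let $d\not\equiv0$ be a symmetric non-negative function on pairs of points of a set, with $d(x,x)=0$. It has *negative type* if $\sum c_ic_j\,d(x_i,x_j)\le0$ whenever $\sum c_i=0$. By Schoenberg's theorem [22], this holds exactly when all the matrices $(e^{-kd(x_i,x_j)})$, $k>0$, are PSD. Let $\mathcal D_d$ be the smallest domain containing these matrices for all $k>0$. Here $k$ is the half-distance parameter of [1].

**Theorem 3.** *(a) An SSA sentropy exists on $\mathcal D_d$ if and only if $d$ has negative type.*

*(b) $H_{\rm VS}$ does not extend to an SSA sentropy on any domain strictly larger than $\mathcal P$.*

*Proof.* Let $Q_t$ be the similarity matrix whose off-diagonal entries all equal $e^{-t}$. On $n$ elements it is a product of $n$ two-valued attributes, each giving similarity $e^{-t/2}$ between one element and the rest. So it belongs to every domain.

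For an SSA sentropy, $t\mapsto H(p,Z\circ Q_t)$ is midpoint concave by SSA and non-decreasing by Lemma 1(a). It is therefore concave on $(0,\infty)$. All frequencies below are uniform.

#### Part (a)

If $d$ has negative type, then $\mathcal D_d\subseteq\mathcal P$ and $H_{\rm VS}$ qualifies.

Suppose that $d$ does not have negative type and that $H$ is an SSA sentropy on $\mathcal D_d$. Choose violating coefficients $c_i$ that are integers. List the points with $c_i>0$ and those with $c_i<0$, each with multiplicity $|c_i|$. This gives two lists of a common length $m\ge2$.

Let $A$ be the mean of $d$ over ordered pairs from the same list, and $B$ its mean over all ordered pairs, including diagonal pairs in both. The violation says that $A>B>0$.

For $n\ge2$, let $g_n(t)$ be the entropy of $Q_t$ on $n$ elements. Concavity in $p$ and subadditivity give
$$h(e^{-t})\le g_n(t)\le n\,h(e^{-t/2}),$$
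so $g_n(0+)=0$. We claim that whenever $m$ divides $n$,
$$g_{2n}(t)\ge\frac AB\,g_n(t).\tag{6}$$

Repeat each list $n/m$ times to obtain $2n$ elements, and let $U$ label the two halves. Let $X$ be their similarity matrix $e^{-\epsilon d}$ for a small $\epsilon>0$.

The images of $X$ under all $K=(2n)!$ permutations multiply to $Q_{\epsilon K\beta}$, where $\beta=2nB/(2n-1)$. Start from $Q_{t-\epsilon K\beta}$ and multiply by these images one at a time. By SSA and symmetry, each step adds at least $H(X\mid Q_t)$. Thus
$$H(X\mid Q_t)\le\frac{g_{2n}(t)-g_{2n}(t-\epsilon K\beta)}K .$$

Next use the $K'=2(n!)^2$ permutations that preserve or exchange the halves. Multiplying $U\circ Q_t$ by these images of $X$ gives $U\circ Q_{t+\epsilon K'\alpha}$, where $\alpha=nA/(n-1)$. Each step adds at most $H(X\mid U,Q_t)$. Lemma 1(c) gives $H(U,Q_t)=\log2+g_n(t)$, so
$$H(X\mid U,Q_t)\ge\frac{g_n(t+\epsilon K'\alpha)-g_n(t)}{K'} .$$

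SSA says that $H(X\mid U,Q_t)\le H(X\mid Q_t)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\alpha g_n'\le\beta g_{2n}'$ almost everywhere. Since $\alpha/\beta\ge A/B$, integration proves (6).

Choose $t$ with $h(e^{-t})>0$, which is possible by (A3). Iterating (6) gives
$$(A/B)^j\,h(e^{-t})\le g_{2^jm}(t)\le\log(2^jm)$$
for every $j$. This is impossible because $A/B>1$.

#### Part (b)

Suppose that the domain contains a matrix $Z$ with least eigenvalue $-\gamma<0$. Then
$$Z\circ Q_t=e^{-t}Z+(1-e^{-t})\mathrm{Id}$$
is PSD for $t\ge t_0=\log(1+\gamma)>0$. At $t_0$ its least eigenvalue leaves zero at positive speed. Since $-x\log x$ has infinite slope at zero, $H_{\rm VS}(p,Z\circ Q_t)$ has right derivative $+\infty$ at $t_0$. A finite concave function on $(0,\infty)$ cannot do this. ∎

## VI. Discussion

### A. The gap between LCR and VS

Together with the inequality of [1], Theorem 1 gives $H\ge H_{\rm VS}\ge H_{\rm LCR}$ for every SSA sentropy on $\mathcal P$. For the MNIST similarity matrix of [1], any such sentropy must report at least the VS value, about 95.9 effective elements. A sentropy that reports fewer must produce a negative conditional mutual information on some PSD dataset.

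Theorem 3 shows that the second and third advantages claimed for LCR in [1] are in tension. A sentropy may accept arbitrary similarities, but the conditional mutual informations formed from it are then sometimes negative. The five-point path metric of $K_{2,3}$, which is not of negative type, already forces this.

### B. The effect of restricting the domain

The assumption that $H$ is defined on $\mathcal P$ matters. If $d$ has negative type, known results supply a sentropy on $\mathcal D_d$ that is both SSA and monotone.

Write a matrix in $\mathcal D_d$ as the product of a label $U$ and a matrix $(e^{-\|x_i-x_j\|^2/8})$. Let $H_{\rm G}$ be the Shannon mutual information between $i\sim p$ and the observation $(U(i),\,x_i+g)$, where $g$ is standard Gaussian noise.

Joint attributes correspond to conditionally independent observations, so $H_{\rm G}$ is SSA. It is monotone by the entropic Kneser–Poulsen theorem of Aishwarya and Li [23]. The bounds of Kolchinsky–Tracey [24] and Holevo [25] give $H_{\rm LCR}\le H_{\rm G}\le H_{\rm VS}$.

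| Sentropy | Defined on all of $\mathcal P$ | Monotone | SSA |
|---|---|---|---|
| LCR | Yes | Yes | No |
| VS | Yes | No | Yes |
| $H_{\rm G}$ | No | Yes | Yes |

Any two of the three properties can be had. Corollary 1 shows that all three cannot.

### C. What remains open

We have not classified all SSA sentropies on $\mathcal P$. The only examples we know are the mixtures (3), which for exponential similarities average $H_{\rm VS}$ over integer multiples of $k$.

## VII. Conclusion

The choice of sentropy depends on which property one is willing to give up. LCR is suitable when monotonicity matters and similarities are arbitrary. When entropies are to be added and subtracted under Shannon's rules, an adjustable distance must have negative type. If one formula must obey those rules on every PSD similarity matrix, then VS is the least choice, and agreement on one nontrivial dataset identifies it.

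## References

1. P. Nguyen, J. Couch, R. Bansal, A. Morgan, C. Tam, M. Li, R. Arnaout and R. Arnaout, *Which similarity-sensitive entropy (sentropy)?*, arXiv:2511.03849.
2. T. Leinster and C. Cobbold, *Measuring diversity: the importance of species similarity*, Ecology 93 (2012) 477.
3. R. Reeve et al., *How to partition diversity*, arXiv:1404.6520.
4. D. Friedman and A. B. Dieng, *The Vendi score: a diversity evaluation metric for machine learning*, TMLR (2023).
5. J. Aczél, B. Forte and C. T. Ng, *Why the Shannon and Hartley entropies are "natural"*, Adv. Appl. Probab. 6 (1974) 131.
6. W. Ochs, *A new axiomatic characterization of the von Neumann entropy*, Rep. Math. Phys. 8 (1975) 109.
7. F. Hansen, *Quantum entropy derived from first principles*, arXiv:1604.05093.
8. A. Parzygnat, *A functorial characterization of von Neumann entropy*, arXiv:2009.07125.
9. J. Gallego-Posada, A. Vani, M. Schwarzer and S. Lacoste-Julien, *GAIT: a geometric approach to information theory*, AISTATS (2020).
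10. F. Bavaud, *Similarity-reduced diversities: the effective entropy and the reduced entropy*, J. Classification 39 (2022).
11. J. S. Miller, *Similarity-sensitive entropy under representation change and inference*, arXiv:2601.03064.
12. L. Sánchez Giraldo, M. Rao and J. Principe, *Measures of entropy from data using infinitely divisible kernels*, IEEE Trans. Inf. Theory 61 (2015) 535.
13. F. Bach, *Information theory with kernel methods*, arXiv:2202.08545.
14. E. Lieb and M. B. Ruskai, *Proof of the strong subadditivity of quantum-mechanical entropy*, J. Math. Phys. 14 (1973) 1938.
15. R. Jozsa and J. Schlienz, *Distinguishability of states and von Neumann entropy*, arXiv:quant-ph/9911009.
16. M. Mironov and L. Prokhorenkova, *Measuring diversity: axioms and challenges*, ICML (2025).
17. M. Horodecki, P. Horodecki and R. Horodecki, *Limits for entanglement measures*, Phys. Rev. Lett. 84 (2000) 2014.
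18. R. Alicki and M. Fannes, *Continuity of quantum conditional information*, J. Phys. A 37 (2004) L55.
19. M. Pawłowski et al., *Information causality as a physical principle*, Nature 461 (2009) 1101.
20. A. Holevo, *The capacity of the quantum channel with general signal states*, IEEE Trans. Inf. Theory 44 (1998) 269.
21. B. Schumacher and M. Westmoreland, *Sending classical information via noisy quantum channels*, Phys. Rev. A 56 (1997) 131.
22. I. J. Schoenberg, *Metric spaces and positive definite functions*, Trans. Amer. Math. Soc. 44 (1938) 522.
23. G. Aishwarya and D. Li, *The Kneser–Poulsen phenomena for entropy*, arXiv:2409.03664.
24. A. Kolchinsky and B. Tracey, *Estimating mixture entropy with pairwise distances*, Entropy 19 (2017) 361.
25. A. Holevo, *Bounds for the quantity of information transmitted by a quantum communication channel*, Probl. Inf. Transm. 9 (1973) 177.
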